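\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\minrank}{\mathsf{minrank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{Realizing the sign pattern of a random low rank matrix\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be the sign pattern of $UV^T$, where $U$ and $V$ are independent $n\times r$ standard Gaussian matrices and $3\le r\le n/\polylog n$. We give a randomized polynomial time algorithm which sees only $S$ and, with probability $1-o(1)$, finds a matrix with exactly this sign pattern whose rank is within a factor $1+o(1)$ of the minimum possible. When $r\le n^{2/3}/\polylog n$, the matrix found has rank at most $r$. In the worst case this task is $\NP$ hard already for $r=3$. We also show that once $r\ge n^{2/3}\polylog n$, the matrix $UV^T$ itself no longer has minimum rank.

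The proof rests on a rigidity property of random configurations of points and hyperplanes.
\end{abstract}

\section{Introduction}

This paper is about the average case complexity of finding a low rank matrix with a given sign pattern. We take a random matrix of rank $r$, keep only the signs of its entries, and ask for a matrix of rank $r$ that gets all of these signs right. Our main result solves this problem in polynomial time for ranks up to about $n^{2/3}$. For ranks up to $n/\polylog n$, it solves the problem with a $1+o(1)$ factor loss in the rank.

Let us fix the terminology. For a real matrix $A$ with no zero entries, $\sgn(A)$ is the $\pm1$ matrix of its signs, and we say that $A$ \emph{realizes} this sign pattern matrix. The least rank of a realization of $S$ is written $\minrank(S)$; it is also called the sign rank of $S$. A \emph{planted pattern of rank $r$} is the $n\times n$ matrix
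\[
S_{ij}=\sgn\ip{u_i}{v_j},
\]
where $u_1,\dots,u_n,v_1,\dots,v_n$ are independent and uniform on the unit sphere of $\R^r$. Standard Gaussian vectors give the same distribution on $S$.

The following earlier results form the background to our work.

\begin{enumerate}
\item Deciding whether $\minrank(S)\le2$ takes polynomial time, while deciding whether $\minrank(S)\le3$ is $\NP$ hard. This is due to Basri et al.~\cite{Basri} and to Bhangale and Kopparty~\cite{BK}. The hardness comes from the stretchability problem for pseudoline arrangements~\cite{Mnev,Shor}.

\item For general inputs, Alon, Moran and Yehudayoff~\cite{AMY} approximate the minimum rank within a factor $O(n/\log n)$. A uniformly random sign pattern matrix has minimum rank $\Theta(n)$~\cite{AFR}, so a random model for small rank has to be a planted one.

\item The order types of random or randomly perturbed point sets can be realized with logarithmically many bits per coordinate. See Devillers et al.~\cite{DDGG}, van der Hoog, Miltzow and van Schaik~\cite{HMS}, and Cardinal, Fabila-Monroy and Hidalgo-Toscano~\cite{CFH}. These are the closest average case results we know. They show that typical geometric realization problems have short certificates, but do not give a polynomial time method for finding one from the combinatorial data.

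\item One-bit matrix completion~\cite{DPBW} and spectral methods for random geometric graphs~\cite{AD} estimate a hidden low rank matrix from binary observations. The guarantee there is closeness in norm, which allows many signs to be wrong.

\item If the $v_j$ are known, then finding each $u_i$ is a linear program, and the signs determine $u_i$ up to an error of about $r/n$~\cite{JLBB}. In our problem both families of vectors are unknown, and the constraints are bilinear.
\end{enumerate}

To our knowledge, no polynomial time algorithm was known to find a rank $r$ realization of a planted pattern for any fixed $r\ge3$.

\subsection{Results}

Here is our main theorem. All logarithms are natural.

\begin{theorem}\label{thm:main}
There are a constant $C$ and a randomized polynomial time algorithm with the following property. Let $3\le r\le n/\log^Cn$, and let $S$ be a planted pattern of rank $r$. With probability $1-o(1)$, the algorithm on input $S$ outputs a rational matrix $A$ with $\sgn(A)=S$ and
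\[
\mathsf{rank}(A)\ \le\ r+\left\lfloor \frac{r^3\log^Cn}{n^2}\right\rfloor .
\]
In particular, $\mathsf{rank}(A)\le r$ if $r<n^{2/3}/\log^{C/3}n$.
\end{theorem}

The second theorem compares the planted rank with the minimum rank.

\begin{theorem}\label{thm:minrank}
Let $r$ and $S$ be as in Theorem~\ref{thm:main}. With probability $1-o(1)$,
\[
(1-o(1))\,r\ \le\ \minrank(S)\ \le\ r-\left\lfloor \frac{r^3}{n^2\log^9n}\right\rfloor,
\]
and $\minrank(S)=r$ if $r\le \log n/(4\log\log n)$.
\end{theorem}

Together they give the following.

\begin{cor}
For planted patterns of rank $3\le r\le n/\log^Cn$, one can find in randomized polynomial time, with probability $1-o(1)$, a realization of rank $(1+o(1))\minrank(S)$. If $r\le\log n/(4\log\log n)$, its rank is exactly $\minrank(S)$.
\end{cor}

Three remarks:
\begin{enumerate}
\item The exponent of the running time does not depend on $r$. The algorithm need not be told $r$, since it can try every value and check the outputs. It does not certify that the rank it finds is nearly optimal.

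\item The quantity $r^3/n^2$ occurs in both theorems. Thus, apart from a polylogarithmic window around $n^{2/3}$, we match the planted rank in the entire range where it can be the minimum rank.

\item The results are asymptotic, and we have not optimized the constants. The proof uses the rotation invariance of the model.
\end{enumerate}

\subsection{Proof outline}

Suppose that we know every $u_i$ and $v_j$ to within distance $\epsilon$. Linearizing the constraints at these estimates changes each entry by $O(\epsilon^2)$. We will see that near the planted solution there is a realization all of whose entries have absolute value at least roughly $\sqrt r/n$. So if $\epsilon^2\ll\sqrt r/n$, one convex program finds an exact realization. For larger $\epsilon$ we keep the quadratic term and compress it by a random projection, as in~\cite{AV}, at the cost of some extra rank.

The singular vectors of $S$ give $\epsilon\approx\sqrt{r/n}$, which is not enough. Most of our work goes into improving on this estimate.

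The sign pattern is unchanged if we rescale the vectors, or apply a linear map to the $u_i$ and its inverse transpose to the $v_j$. We prove that these are essentially the only small motions that preserve it. The entries closest to zero behave like incidences between points and hyperplanes. The motions that preserve all incidences are the extreme eigenvectors of an operator on vector fields on the sphere, and this operator has a spectral gap for every $r\ge3$. It follows that any solution of the linearized constraints is more accurate, on average, than the estimate we started from.

It remains to pass from accuracy on average to accuracy for every vector. For small $r$, one inaccurate vector would force many others to be inaccurate. For large $r$ we estimate fresh rows from columns that were computed without looking at them, and then repeat. This sample splitting is familiar from matrix completion~\cite{JNS}, and localizing to a band around a hyperplane is familiar from learning halfspaces~\cite{ABL}.

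\section{A polynomial time algorithm for planted patterns}

\subsection{Preliminaries}

Put $\ell=\log n$ and $\rho=r/n$. We assume that $n$ is large and that $\rho\le\ell^{-C_0}$, where the constant $C_0$ is chosen last. We write $A\lesssim B$, or $A=\tO(B)$, for $A\le\ell^{O(1)}B$. The constants in $O(\cdot)$ are absolute. ``Whp'' means with probability $1-O(1/n)$.

A \emph{block} consists of $m$ rows and $m$ columns fixed in advance, where $n/\ell\le m\le n$. Within a block, $U$ and $V$ are the $m\times r$ matrices with rows $u_i$ and $v_j$, and $S=\sgn(UV^T)$. The spectral norm is $\|\cdot\|$. For an $m\times r$ matrix $X$ with rows $x_i$, let
\[
|X|_\infty=\max_i|x_i|,\qquad |X|_2=\Big(\avg_i|x_i|^2\Big)^{1/2},\qquad |X|_\op=\sqrt{r/m}\,\|X\|,
\]
and $|X|_*=\max(|X|_\infty,|X|_\op)$. Note that
\begin{equation}\label{eq:prod}
\sqrt r\,\|XY^T\|_F/m\le|X|_2\,|Y|_\op .
\end{equation}

\begin{df}
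An \emph{$a$-copy} of $(U,V)$ is a pair $(D_1UG,\ D_2VG^{-T})$, where $D_1,D_2$ are diagonal and $\|D_1-I\|,\|D_2-I\|,\|G-I\|\le a$.
\end{df}

We always have $a=o(1)$. Then an $a$-copy realizes $S$ and is within $3a$ of $(U,V)$ in the norm $|\cdot|_*$. Distances between pairs are taken in each component.

\begin{df}
An \emph{$(\epsilon,a)$-estimate} is a pair $(\hat U,\hat V)$ that is within $a$ of $(U,V)$ in $|\cdot|_*$, and within $\epsilon$ of some $a$-copy in $|\cdot|_\infty$.
\end{df}

Let $\alpha_{ij}=\sqrt r\ip{u_i}{v_j}$. This variable is subgaussian, and its density is $O(1)$ everywhere and $\Theta(1)$ on $[-1,1]$. The \emph{band of width $h$} is the set of pairs $(i,j)$ with $|\alpha_{ij}|\le h$. We write $B_i$ for the set of $j$ with $(i,j)$ in the band, and $p=\Pr[|\alpha_{ij}|\le h]=\Theta(h)$.

\begin{lemma}\label{lem:facts}
Fix a block and a width $h\in[\rho\ell^4,1/\ell]$. Whp the following hold, as do the same statements with rows and columns exchanged. Here $c>0$ is an absolute constant.
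\begin{enumerate}
\item[(P1)] The singular values of $\sqrt{r/m}\,V$ are $1\pm\tO(\sqrt\rho)$. Each set $J$ of rows of $V$ has $\|V_J\|^2=O(\ell)(1+|J|/r)$. If $r\ge\ell^5$ and $|J|\le\ell^2$, the singular values of $V_J$ are at least $1/2$.
\item[(P2)] For all orthonormal $w,w'$, we have $\avg_j r\,|\ip{v_j}{w}^2-\ip{v_j}{w'}^2|\le3/2$.
\item[(P3)] For every $i$, $|B_i|=(1+o(1))pm$, and every unit vector $x\perp u_i$ satisfies
\[
(r-1)\avg_{j\in B_i}\ip{x}{v_j}^2=1+o(1),\qquad \sqrt r\,\Big|\avg_{j\in B_i}S_{ij}\ip{x}{v_j}\Big|\lesssim\sqrt{\rho/h}.
\]
\item[(P4)] For every $i$ and unit $x\perp u_i$, at least $chm$ indices $j\in B_i$ have $\sqrt r\,S_{ij}\ip x{v_j}\le-c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(P1) is the singular value bound for matrices with independent subgaussian rows \cite[Theorem 4.6.1]{Ver}, with a union bound over $J$. For its last part, apply that bound to the transpose of a Gaussian matrix and then normalize the rows. In (P2) the summands are subexponential with mean $4/\pi$, so Bernstein's inequality and a net of size $e^{O(r)}$ suffice.

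For the rest, condition on $u_i$ and on all $\alpha_{ij}$ in row $i$. The Chernoff bound gives the size of $B_i$, which is $\Omega(r\ell^3)$. The projections of the vectors $S_{ij}v_j$, $j\in B_i$, to $u_i^\perp$ have length $1-o(1)$ and independent uniform directions. The same singular value bound and Hoeffding's inequality for vectors give (P3). Uniform convergence for halfspaces, whose VC dimension is at most $r$, gives (P4).
\end{proof}

The next lemma compares a kernel on the sphere with its restriction to a block.

\begin{lemma}\label{lem:sample}
Let $K(u,v)$ be a $d\times d$ matrix valued kernel whose integral operator on $L^2$ has norm at most $\lambda$. Suppose that $\|K(u,v)\|\le b$, $\|\E_vKK^T\|\le R^2$ and $\|\E_uK^TK\|\le R^2$ everywhere, and that $d,R,1/\lambda\le n^{O(1)}$. Then whp the $md\times md$ matrix $\hat K=(K(u_i,v_j))_{i,j}$ satisfies
\[
\|\hat K\|/m\le\lambda+O\big(R\sqrt{\ell/m}+b\ell/m\big).
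\]
\end{lemma}

\begin{proof}
We use the matrix Chernoff bound \cite[Theorems 5.1.1 and 7.2.1]{Tropp} in the following form. Suppose independent positive semidefinite operators $W_k$ have $\|W_k\|\le\beta^2$ and $\|\avg_k\E W_k\|\le\sigma^2$. Suppose also that the dimension, or $\mathrm{tr}(\avg_k\E W_k)/\sigma^2$, is $n^{O(1)}$. Then $\|\avg_{k\le m}W_k\|^{1/2}\le\sigma+O(\beta\sqrt{\ell/m})$ with probability $1-n^{-10}$. The infinite dimensional case follows by finite rank approximation.

Let $K_u$ be the map $f\mapsto\E_vK(u,v)f(v)$, and let $M(v)$ be the $md\times d$ matrix obtained by stacking the $K(u_i,v)/\sqrt m$. The bound applied to $K_{u_i}^*K_{u_i}$ gives
\begin{equation}\label{eq:half}
\|\E_vM(v)M(v)^T\|^{1/2}=\|\avg_iK_{u_i}^*K_{u_i}\|^{1/2}\le\lambda+O(R\sqrt{\ell/m}).
\end{equation}
Applied for each $j$ to $K(u_i,v_j)^TK(u_i,v_j)$, it gives $\|M(v_j)\|\le\beta:=R+O(b\sqrt{\ell/m})$. Finally, condition on $U$ and apply it to the matrices $M(v_j)M(v_j)^T\,1[\|M(v_j)\|\le\beta]$.
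\end{proof}

We need some facts about spherical harmonics; see~\cite{Groemer}. A kernel $f(\ip uv)$ acts as a scalar on the harmonics of each degree, and the squares of its eigenvalues, counted with multiplicity, sum to $\E f^2$. Averaging over the $v$ with $\ip uv=t$ acts on degree $d$ as the scalar
\begin{equation}\label{eq:laplace}
P_d(t)=\E\big(t+\mathrm i\sqrt{1-t^2}\,w\big)^d,
\end{equation}
where $w$ is a coordinate of a uniform unit vector in $\R^{r-1}$. With $\Lambda=d(d+r-2)$,
\begin{equation}\label{eq:ode}
(1-t^2)P_d''-(r-1)tP_d'+\Lambda P_d=0,\qquad P_d'=\tfrac{\Lambda}{r-1}\tilde P_{d-1},
\end{equation}
where $\tilde P$ denotes the corresponding polynomial for $\R^{r+2}$.

\paragraph{Precision:} Each convex program below has a feasible point with inverse polynomial slack, so the ellipsoid method finds a feasible rational point in polynomial time~\cite{GLS}. Singular subspaces and other irrational quantities are computed to inverse polynomial accuracy, which affects none of the estimates.

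\subsection{A first estimate}

Write $\sgn(t)=\kappa t+\xi(t)$ with $\kappa=r\,\E|\ip uv|$, so that $\E_v[\xi(\ip uv)v]=0$. We have $2r/\pi\le\kappa^2\le r$. The kernel $\sgn\ip uv$ has eigenvalue $\kappa/r$ on linear functions and kills even functions. Each odd degree $d\ge3$ has multiplicity at least $7r/3$, and $\E\xi^2\le1-2/\pi$. Hence
\begin{equation}\label{eq:gap}
\text{the kernel $\xi(\ip uv)$ has operator norm at most }\sqrt{\tfrac{3(1-2/\pi)}{7r}}\le\frac\kappa{2r}.
\end{equation}

\begin{lemma}\label{lem:start}
There is $a_0$ with $\sqrt\rho\le a_0\lesssim\sqrt\rho$ such that whp the following hold for a given block.
\begin{enumerate}
\item[(a)] If $a\ge a_0$ and $|V'-V|_\op\le a$, then $\big|\frac r{\kappa m}SV'-U\big|_*=O(a)$. The same holds with rows and columns exchanged.
\item[(b)] From $S$ one can compute a pair within $a_0$ of $(UR,VR)$ in $|\cdot|_*$, for some orthogonal $R$.
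\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Xi=S-\kappa UV^T$. By \eqref{eq:gap} and Lemma~\ref{lem:sample}, $\|\Xi\|\le0.6\kappa m/r$. By (P1), the rows and columns of $\Xi$ have norm $O(\sqrt m)$. Given $U$, the matrix $\Xi V=\sum_j\xi_jv_j^T$ is a sum of independent mean zero terms, where $\xi_j$ is the $j$th column of $\Xi$. Both $\E|\xi_j|^2v_jv_j^T$ and $\E\xi_j\xi_j^T$ have norm $O(m/r)$, the second by \eqref{eq:half}. The matrix Bernstein inequality~\cite[Theorem 6.1.1]{Tropp} gives $\|\Xi V\|\lesssim m/\sqrt r$. Applied to a single row, it shows that each row of $\Xi V$ has norm $\tO(\sqrt m)$. Now
\[
\tfrac r{\kappa m}SV'-U=U\big(\tfrac rmV^TV'-I\big)+\tfrac r{\kappa m}\Xi V+\tfrac r{\kappa m}\Xi(V'-V),
\]
and each term has $|\cdot|_*$ norm $O(|V'-V|_\op)+\tO(\sqrt\rho)$. This proves (a).

For (b), let $U_0,V_0$ be orthonormal bases of the column spaces of $U,V$. By Wedin's theorem~\cite{Wedin}, the sine of the largest angle between $V_0$ and the top $r$ right singular vectors of $S$ is at most
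\[
\frac{\max(\|\Xi V_0\|,\|\Xi^TU_0\|)}{\sigma_r(\kappa UV^T)-\sigma_{r+1}(S)}\lesssim\frac{\sqrt m}{m/\sqrt r}\lesssim\sqrt\rho,
\]
since $\sigma_{r+1}(S)\le\|\Xi\|$. These singular vectors, scaled by $\sqrt{m/r}$, therefore form a matrix $V'$ with $|V'-VR|_\op\lesssim\sqrt\rho$ for some orthogonal $R$. Apply the step in (a) once to estimate $UR$, and once more to estimate $VR$.
\end{proof}

Rotating all the planted vectors changes neither $S$ nor the distribution of the vectors outside the block. So in the analysis we may take $R=I$, and then (b) gives an $(a_0,a_0)$-estimate.

\subsection{Rigidity}

A linear map $B$ induces the tangent vector field $k_B(v)=Bv-\ip v{Bv}v$ on the sphere. Let $\cK$ be the space of these fields; it has dimension $r^2-1$. With $t=\ip uv$, define
\[
\chi(t)=\tfrac1p\,1[\sqrt r|t|\le h],\qquad K(u,v)=(r-1)\chi(t)\,(v-tu)(u-tv)^T .
\]
Let $T$ be the symmetric operator with kernel $K$. On tangent fields,
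\[
\ip x{Ty}=(r-1)\,\E\big[\chi(t)\ip{x(u)}v\ip u{y(v)}\big].
\]
The Cauchy--Schwarz inequality gives $\|T\|\le1$.

\begin{lemma}\label{lem:gap}
Let $r\ge3$ and $h=o(1)$. Then $\cK$ is invariant under $T$, and on the tangent fields orthogonal to $\cK$ the norm of $T$ is at most $3/4+o(1)$.
\end{lemma}

\begin{proof}
Tangent fields split orthogonally into gradients and divergence free fields. Condition on $t=\cos\theta$, and generate $u=\gamma(0)$ and $v=\gamma(\theta)$ from a uniformly random unit speed great circle $\gamma$. Then
\[
\ip{x(u)}v=\sin\theta\,\ip{x(u)}{\gamma'(0)},\qquad \ip u{y(v)}=-\sin\theta\,\ip{y(v)}{\gamma'(\theta)}.
\]
If $y$ is smooth and divergence free, its flux through a sphere centered at $\gamma(s)$ vanishes. So $\E[\phi(\gamma(s))\ip{y(\gamma(\theta))}{\gamma'(\theta)}]=0$ for every smooth $\phi$ and small $s$. Differentiating at $s=0$ gives $\ip{\nabla\phi}{Ty}=0$. Hence $T$ preserves the splitting.

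\emph{Gradients.} Let $\phi,\psi$ be spherical harmonics, with $\psi$ of degree $d\ge1$. Then $\E\phi(\gamma(s))\psi(\gamma(s'))=P_d(\cos(s'-s))\ip\phi\psi$. Differentiating in $s$ and in $s'$, we get
\[
\E\big[\ip{\nabla\phi(u)}v\ip u{\nabla\psi(v)}\ \big|\ \theta\big]=\sin^2\theta\ \frac{d^2}{d\theta^2}P_d(\cos\theta)\ \ip\phi\psi .
\]
Since $\ip{\nabla\phi}{\nabla\psi}=\Lambda\ip\phi\psi$, it follows from \eqref{eq:ode} that $\nabla\psi$ is an eigenvector with eigenvalue
\[
\E\Big[\chi(t)(1-t^2)\big((r-2)\,t\,\tilde P_{d-1}(t)-(r-1)P_d(t)\big)\Big].
\]
This vanishes for odd $d$. The case $d=2$ gives the fields $k_B$ with $B$ symmetric. For $d\ge4$ and $|t|\le h/\sqrt r$, \eqref{eq:laplace} gives
\[
|P_d(t)|\le\E(t^2+w^2)^2=\frac3{(r-1)(r+1)}+O(h^2/r^2),\qquad|\tilde P_{d-1}(t)|=O(1/r).
\]
So the eigenvalue has absolute value at most $3/(r+1)+O(h)$.

\emph{Divergence free fields.} Let $F$ be the odd antiderivative of $\chi$, and fix $u$ and $x\perp u$. The derivative of $v\mapsto F(\ip uv)\ip xv$ along a divergence free field $y$ has mean zero. Thus
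\[
\ip x{Ty(u)}=-(r-1)\ip x{\E_vF(\ip uv)y(v)} .
\]
Let $\lambda_d$ be the eigenvalue of the kernel $F$ in degree $d$. The fields $k_B$ with $B$ antisymmetric are eigenvectors of $T$ with eigenvalue $-(r-1)\lambda_1$, so $(r-1)|\lambda_1|\le1$. A multiple of $F$ is within $O(\sqrt h)$ of $\sgn$ in $L^2$, and so the eigenvalues of these two odd kernels differ by $O(\sqrt{h/r})$. By \eqref{eq:gap}, $|\lambda_d|\le(1/2+o(1))|\lambda_1|$ for $d\ne1$. If $y\perp\cK$, the coordinates of $y$ have no component of degree $1$. Therefore $\|Ty\|\le(1/2+o(1))\|y\|$.
\end{proof}

We can now show that solving the linearized constraints improves an estimate.

\begin{lemma}\label{lem:refine}
Fix a block, and numbers $a\ge a_0$ and $\epsilon\in[a^2\ell^6,a]$. Whp, from $S$ and any $(\epsilon,a)$-estimate one can compute a pair $(U',V')$ such that
\begin{enumerate}
\item[(i)] it is within $O(a)$ of $(U,V)$ in $|\cdot|_*$;
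\item[(ii)] $S_{ij}\ip{u_i'}{v_j'}\ge-O(\epsilon^2)$ for all $i,j$;
\item[(iii)] it is within $\tO(\epsilon^{5/6}a^{1/3})$ of an $O(a)$-copy in $|\cdot|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the estimate $(\hat U,\hat V)$, find $P,Q,E$ satisfying the convex constraints
\begin{gather*}
|P|_\infty,|Q|_\infty\le2\epsilon,\quad|P|_\op,|Q|_\op\le5a,\quad|E_{ij}|\le2\epsilon^2,\quad\sqrt r\|E\|_F/m\le5\epsilon a,\\
S_{ij}\,(\hat U\hat V^T+P\hat V^T+\hat UQ^T+E)_{ij}\ge0\quad\text{for all }i,j.
\end{gather*}
Output $(U',V')=(\hat U+P,\hat V+Q)$. The program is feasible by \eqref{eq:prod}: move to the nearby copy $(D_1UG,D_2VG^{-T})$, and let $E$ be $PQ^T$ plus a small multiple of $S$. Parts (i) and (ii) are immediate.

For (iii), write $U'=D_1(U+X)G$ and $V'=D_2(V+Y)G^{-T}$. Then $X,Y$ are $O(\epsilon)$ in $|\cdot|_\infty$ and $O(a)$ in $|\cdot|_\op$. By \eqref{eq:prod}, there is $E'$ with $\sqrt r\|E'\|_F/m=O(\epsilon a)$ and
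\[
S_{ij}\,(UV^T+XV^T+UY^T+E')_{ij}\ge0.
\]
Let $x_i^\perp,y_j^\perp$ be the components of $x_i,y_j$ orthogonal to $u_i,v_j$. The matrices $X^\perp,Y^\perp$ satisfy the same bounds as $X,Y$. Put
\[
\Delta_{ij}=\sqrt r\ip{x_i^\perp}{v_j}+\sqrt r\ip{u_i}{y_j^\perp},\qquad h=(\epsilon a)^{2/3}.
\]
Note that $\rho\ell^4\le h\le\epsilon$ and $\epsilon a/\sqrt h=h$. In the rest of the proof, averages over $(i,j)$ are over the band of width $h$.

\medskip\noindent{\bf Step 1: $\avg|\Delta_{ij}|\lesssim h$.}
On the band, $S_{ij}\Delta_{ij}\ge-2h-\sqrt r|E'_{ij}|$, and so
\[
|\Delta_{ij}|\le S_{ij}\Delta_{ij}+4h+2\sqrt r|E'_{ij}|.
\]
By (P3), the first term on the right has average $\tO(\epsilon\sqrt{\rho/h})\lesssim h$. By Cauchy--Schwarz, the last has average $O(\epsilon a/\sqrt h)=O(h)$.

\medskip\noindent{\bf Step 2: $\avg\Delta_{ij}^2\lesssim\epsilon h$.}
For a unit vector $x$, let $J=\{j:\sqrt r|\ip x{v_j}|>\ell\}$ and $\sigma=\sum_{j\in J}\ip x{v_j}^2$. Then $|J|/r\le\sigma/\ell^2$, so (P1) gives $\sigma=O(\ell)$. Applying this to every $x_i^\perp$ and $y_j^\perp$, we get $\Delta=\Delta'+\Delta''$ with $|\Delta'_{ij}|\lesssim\epsilon$ and $\|\Delta''\|_F^2\lesssim mr\epsilon^2$. Hence $\avg(\Delta''_{ij})^2\lesssim\epsilon^2\rho/h\le h^2$. With Step 1, this gives $\avg(\Delta'_{ij})^2\lesssim\epsilon\avg|\Delta'_{ij}|\lesssim\epsilon h$.

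\medskip\noindent{\bf Step 3: removing the linear motion.}
Choose $B$ to minimize $\sum_j|y_j^\perp-k_B(v_j)|^2$. Since $k_I=0$, we may assume that the symmetric part of $B$ has extreme eigenvalues $\pm\beta$, with orthonormal eigenvectors $w_\pm$. We claim that $\|B\|=O(a)$. The normal equations are
\[
B\cdot\tfrac rmV^TV-W=\tfrac rm(Y^\perp)^TV,\qquad\text{where }W=\tfrac rm\sum_j\ip{v_j}{Bv_j}v_jv_j^T.
\]
So $\|B-W\|\le O(a)+o(\|B\|)$. As $W$ is symmetric, the antisymmetric part of $B$ obeys this bound. By (P2), $\ip{w_+}{Ww_+}-\ip{w_-}{Ww_-}\le3\beta/2$, whereas the same expression for $B$ equals $2\beta$. Thus $\beta\le O(a)+o(\|B\|)$ too, and the claim follows.

Define the tangent vectors
\[
\tilde x_i=x_i^\perp+k_{B^T}(u_i),\qquad\tilde y_j=y_j^\perp-k_B(v_j).
\]
Using them in place of $x_i^\perp,y_j^\perp$ changes $\Delta_{ij}$ by $\alpha_{ij}(\ip{v_j}{Bv_j}-\ip{u_i}{Bu_i})$, which is $O(h)$ on the band. Therefore
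\begin{equation}\label{eq:form}
\frac{r-1}{pm^2}\sum_{(i,j)\text{ in band}}\big(\ip{\tilde x_i}{v_j}+\ip{u_i}{\tilde y_j}\big)^2\lesssim\epsilon h.
\end{equation}

\medskip\noindent{\bf Step 4: using the gap.}
By (P3), the left side of \eqref{eq:form} equals
\[
(1+o(1))\big(|\tilde X|_2^2+|\tilde Y|_2^2\big)+\frac2{m^2}\sum_{i,j}\tilde x_i^TK(u_i,v_j)\tilde y_j .
\]
Let $e_s$ be an orthonormal eigenbasis of $T$ on $\cK$, with eigenvalues $\tau_s$, and let $K_0(u,v)=\sum_s\tau_se_s(u)e_s(v)^T$. By the choice of $B$, $\sum_j\ip{e_s(v_j)}{\tilde y_j}=0$ for every $s$. So we may replace $K$ by $K-K_0$.

By rotation invariance, $\sum_se_s(u)e_s(u)^T=(r+1)(I-uu^T)$. It follows that $K-K_0$ satisfies the hypotheses of Lemma~\ref{lem:sample} with $b,R^2=O(r/h)$, and with $\lambda=3/4+o(1)$ by Lemma~\ref{lem:gap}. The error term in Lemma~\ref{lem:sample} is $o(1)$. Hence the left side of \eqref{eq:form} is at least $(|\tilde X|_2^2+|\tilde Y|_2^2)/5$, and
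\[
|\tilde X|_2,\ |\tilde Y|_2\lesssim\sqrt{\epsilon h}=\epsilon^{5/6}a^{1/3}.
\]
Finally, for suitable scalars $d_i,d_j'=1+O(a)$,
\[
u_i+x_i=d_i(I+B)^{-T}u_i+\tilde x_i+O(a^2),\qquad v_j+y_j=d_j'(I+B)v_j+\tilde y_j+O(a^2).
\]
Composing this copy with $D_1,D_2,G$ proves (iii).
\end{proof}

\subsection{Locating every vector}

\begin{df}
A pair of $n\times r$ matrices $(\hat U,\hat V)$ \emph{$\epsilon$-locates} the planted vectors if, after a common rotation of these vectors,
\[
|\hat U-D_1UG_1|_\infty\le\epsilon\quad\text{and}\quad|\hat V-D_2VG_2|_\infty\le\epsilon
\]
for some diagonal $D_1,D_2$ and some $G_1,G_2$, all within $o(1)$ of the identity in spectral norm.
\end{df}

We separate small from large rank at $r=\ell^{C_1}$, where $C_1$ is a large constant. For small rank only, we let $\lesssim$ hide powers of $r$ as well. We will use the following bound: if the lines through unit vectors $u,u'$ meet at angle $\theta$, then
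\begin{equation}\label{eq:two}
\Pr_v\big[\,|\ip uv|\le s,\ |\ip{u'}v|\le s\,\big]=O\big(rs\min(1,s/\theta)\big).
\end{equation}
Indeed, for $\theta\ge10s$ the projection of $v$ to the plane of $u,u'$ must lie in a parallelogram of area $O(s^2/\theta)$, on which its density is $O(r)$. For smaller $\theta$ one of the two conditions suffices.

\begin{lemma}\label{lem:small}
If $r\le\ell^{C_1}$, then whp one can $n^{-0.52}$-locate the planted vectors in polynomial time.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:start}(b) and then Lemma~\ref{lem:refine}, with $\epsilon=a=a_0$, to the whole matrix. The output can be written as $(D_1(U+X)G,\ D_2(V+Y)G^{-T})$, where $D_1,D_2,G=I+o(1)$ and
\[
|X|_\infty,|Y|_\infty\lesssim n^{-1/2},\qquad|X|_2,|Y|_2\lesssim n^{-7/12}.
\]
After adjusting $D_1,D_2$, we may assume $x_i\perp u_i$ and $y_j\perp v_j$. Call $|x_i|$ and $|y_j|$ the \emph{errors}. Let $h=n^{-0.53}$, and view the band of width $h$ as a bipartite graph. We show that all errors are $\tO(h)$.

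By part (ii) of Lemma~\ref{lem:refine}, $S_{ij}\ip{x_i}{v_j}\ge-|y_j|-h$ on the band. Put $L=2\sqrt r/c$. By (P4), a vertex of error $e\ge Lh$ has at least $chn$ neighbors of error at least $e/L$.

Next we check that the graph expands. Let $\theta_{ii'}$ be the angle between the lines through $u_i$ and $u_{i'}$. By \eqref{eq:two} and the Chernoff bound, whp any two rows $i,i'$ have $\tO(nh\min(1,h/\theta_{ii'})+1)$ common neighbors. Since $r\ge3$, whp for every $i$ and $\theta$ only $\tO(n\theta^2+1)$ rows $i'$ have $\theta_{ii'}\le\theta$. Summing dyadically, for every set $I$ of rows,
\[
\sum_{i'\in I}\min(1,h/\theta_{ii'})\lesssim h\sqrt{n|I|}+1.
\]
Suppose each row in $I$ has $chn$ neighbors in $J$. By Cauchy--Schwarz,
\[
(chn|I|)^2\lesssim|J|\,|I|\,\big(nh^2\sqrt{n|I|}+nh+|I|\big),
\]
and so $|J|\gtrsim\min\big(\sqrt{n|I|},\ hn|I|,\ (hn)^2\big)$. The same holds with the sides exchanged.

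Suppose now that some vertex has error at least $L^4h$. For $k=1,2,3,4$, the number of vertices of error at least $L^{4-k}h$ is then $\gtrsim n^{0.47}$, $n^{0.73}$, $n^{0.86}$, $n^{0.93}$ respectively. But the bound on $|X|_2$ and $|Y|_2$ allows only $\tO(n\cdot n^{-7/6}/h^2)\le n^{0.9}$ vertices of error at least $h$. This is a contradiction.
\end{proof}

For large rank, we show that columns which are accurate on average determine every fresh row accurately.

\begin{lemma}\label{lem:transfer}
Let $r\ge\ell^5$. Fix a block, and numbers $a\ge a_0$ and $\delta\in[a^2\ell^6+n^{-1/2},a]$. Suppose that
\[
|V'-V|_*\le a,\qquad|V'-DVG^{-T}|_2\le\delta,
\]
where $D$ is diagonal and $\|D-I\|,\|G-I\|\le a$. Suppose that $U$ is independent of $(V,V',D,G)$. Then whp one can compute from $S$ and $V'$ a matrix $\hat U$ with
\[
|\hat U-U|_*=O(a),\qquad|\hat U-D'UG|_\infty\lesssim\delta
\]
for some diagonal $D'=I+O(a)$. The same holds with rows and columns exchanged.
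\end{lemma}

\begin{proof}
Let $C'$ be a large constant. Find $\hat U$ within $C'a$ of $\frac r{\kappa m}SV'$ in $|\cdot|_*$ such that
\begin{equation}\label{eq:hinge}
\sum_j\big(-\sqrt r\,S_{ij}\ip{\hat u_i}{v_j'}\big)_+\le m\delta^2\ell^{C'}\qquad\text{for every }i.
\end{equation}
This is a convex program. Write $V'=D(V+Y)G^{-T}$, so that $|Y|_2=O(\delta)$ and $|Y|_*=O(a)$. Put $\omega_j=\delta+\ell|y_j|$. By independence, whp $\sqrt r|\ip{u_i}{y_j}|\le\omega_j$ for all $i,j$. We claim that whp
\begin{equation}\label{eq:omega}
Z_i:=\sum_j\omega_j1[|\alpha_{ij}|\le\omega_j]\lesssim m\delta^2\qquad\text{for every }i.
\end{equation}
Let $k=\lfloor\ell^2\rfloor$. The projection of $\sqrt r\,u_i$ to a subspace of dimension at most $k$ has density at most $1$. By (P1), for any set $J$ of at most $k$ columns, the probability that $|\alpha_{ij}|\le\omega_j$ for all $j\in J$ is therefore at most $\prod_{j\in J}4\omega_j$. Expanding the $k$th power gives
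\[
\E Z_i^k\le\Big(4\sum_j\omega_j^2+k\max_j\omega_j\Big)^k.
\]
Since $m\delta^2\gtrsim1$, Markov's inequality proves \eqref{eq:omega}.

For $\hat U=UG$, the sum in \eqref{eq:hinge} is $O(Z_i)$. Together with Lemma~\ref{lem:start}(a), this shows that the program is feasible.

Now take any solution, and write $\hat u_i=d_iG^T(u_i+x)$ with $x\perp u_i$ and $d_i=1+O(a)$. For $j$ in the band $B_i$ of width $\delta$,
\[
\big(-\sqrt rS_{ij}\ip x{v_j}\big)_+\le\big(-\sqrt rS_{ij}\ip{u_i+x}{v_j+y_j}\big)_++2\omega_j+\sqrt r|\ip x{y_j}|.
\]
Sum over $j\in B_i$. Use (P4) on the left, and \eqref{eq:hinge}, \eqref{eq:omega} and Cauchy--Schwarz on the right. We get
\[
c^2\delta m|x|\le\tO(m\delta^2)+O(\sqrt\delta\,ma|x|).
\]
Since $a=o(\sqrt\delta)$, it follows that $|x|\lesssim\delta$.
\end{proof}

\begin{lemma}\label{lem:large}
If $C_1$ is large enough and $r\ge\ell^{C_1}$, then whp one can $\tO(\rho+n^{-1/2})$-locate the planted vectors in polynomial time. The hidden exponent does not depend on $C_1$ or $C_0$.
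\end{lemma}

\begin{proof}
{\bf Step 1: a chain of blocks.}
Let $N=\lceil6\log\log n\rceil$ and $m=\lfloor n/(2N+3)\rfloor$. Take blocks $0,\dots,N$ with disjoint rows and disjoint columns. For large constants $C''$ and $C_2$, define
\[
a_t=(C'')^ta_0,\qquad\epsilon_*=\ell^{C_2}(a_N^2+n^{-1/2}),\qquad\epsilon_0=a_0,\qquad\epsilon_{t+1}=\epsilon_t^{5/6}\epsilon_*^{1/6}.
\]
Then $a_N\lesssim\sqrt\rho$ and $\epsilon_*\lesssim\rho+n^{-1/2}$. For $C_0,C_1$ large, $\epsilon_*$ is smaller than $a_0$ by any prescribed power of $\ell$. Also $\epsilon_N\le e\,\epsilon_*$, since $(5/6)^N\le1/\ell$.

We compute an $(\epsilon_t,a_t)$-estimate on block $t$, by induction on $t$. Lemma~\ref{lem:start}(b) handles $t=0$. Given the estimate on block $t$, apply Lemma~\ref{lem:refine}. Its output, and the matrix $G$ of the nearby copy, depend only on the vectors in blocks $0,\dots,t$. So Lemma~\ref{lem:transfer} applies to the columns of block $t$ with the rows of block $t+1$, and to the rows of block $t$ with the columns of block $t+1$. Both applications use the same $G$.

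In these applications take $\delta$ to be $\epsilon_{t+1}$ divided by the polylogarithmic factor lost in Lemma~\ref{lem:transfer}. For $C_2$ large, this $\delta$ is in the allowed range and exceeds the error $\tO(\epsilon_t^{5/6}a_t^{1/3})$. The result is an $(\epsilon_{t+1},a_{t+1})$-estimate on block $t+1$.

\medskip\noindent{\bf Step 2: two chains.}
Build two such chains on disjoint rows and columns. Let $V$ now denote $m$ further columns outside both. For $k=1,2$, apply Lemma~\ref{lem:transfer} to estimate $V$ from the rows of the last block of chain $k$. Normalize the estimated vectors to unit length, and call the result $V^{(k)}$.

Work in the rotated coordinates of chain $k$. The rows of $V^{(k)}$ are within $\tO(\epsilon_*)$ of $G^{-1}v_j/|G^{-1}v_j|$, where $G=I+O(a_N)$ is independent of $V$. The function $v\mapsto|G^{-1}v|^2$ is $O(a_N)$-Lipschitz on the sphere. So whp all the $|G^{-1}v_j|$ are within $\tO(a_N/\sqrt r)=\tO(n^{-1/2})$ of a common value. Thus $V^{(k)}$ is within $\tO(\epsilon_*)$ in $|\cdot|_2$ of a linear image of $V$.

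Let $H_k=V^+V^{(k)}$, where $^+$ denotes the pseudoinverse. Then
\[
V^{(k)}=(V+Y_k)H_k,\qquad V^TY_k=0,\qquad|Y_k|_2\lesssim\epsilon_*,\qquad|Y_k|_\op\lesssim\sqrt\rho,
\]
and $H_k=I+\tO(\sqrt\rho)$. All of these matrices are independent of the rows outside chain $k$. Cover those rows by sets of size $m$, and apply Lemma~\ref{lem:transfer} with $D=I$ and $G^{-T}=H_k$. For each such row $i$ we obtain a vector $w_i^{(k)}$ with
\[
H_kw_i^{(k)}=d_i^{(k)}u_i+\tO(\epsilon_*),\qquad d_i^{(k)}=1+o(1).
\]

\medskip\noindent{\bf Step 3: aligning the chains.}
Work in the coordinates of chain 1. The relations above remain valid, except that $H_2$ is now close to an orthogonal matrix rather than to $I$. Set $\hat u_i=w_i^{(1)}$ for $i$ outside chain 1, and $\hat u_i=(V^{(1)})^+V^{(2)}w_i^{(2)}$ for $i$ in chain 1. We have
\[
(V+Y_1)^+(V+Y_2)=(V^TV+Y_1^TY_1)^{-1}(V^TV+Y_1^TY_2)=I+\tO(\rho)
\]
in spectral norm. Hence every row satisfies $\hat u_i=d_iH_1^{-1}u_i+\tO(\epsilon_*)$, with $d_i=1+o(1)$.

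Repeating Steps 2 and 3 with rows and columns exchanged, on the same two chains, locates the columns in the same coordinates.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Some planted entries are extremely close to $0$. We first show that a small motion removes all such entries.

\begin{lemma}\label{lem:margin}
With probability $1-o(1)$, there is a pair $(\bar U,\bar V)$ within $\rho$ of $(U,V)$ in $|\cdot|_\infty$ such that $S_{ij}\ip{\bar u_i}{\bar v_j}\ge\mu$ for all $i,j$. We may take $\mu=\sqrt r/(n\ell^3)$ if $r\ge\ell^5$, and $\mu=n^{-1.02}$ if $r\le\ell^{C_1}$.
\end{lemma}

\begin{proof}
Suppose $r\ge\ell^5$. We keep $V$ and move each row separately. Condition on $u_i$ and on the values $\ip{u_i}{v_j}$, and let $J=\{j:|\ip{u_i}{v_j}|\le2\mu\}$. The following statements hold whp for all $i$ together. We have $|J|=O(r/\ell^3)$. The projections of the $v_j$, $j\in J$, to $u_i^\perp$ have independent uniform directions, and form a matrix with least singular value at least $1/2$. So the shortest $x\perp u_i$ with $\ip x{v_j}=\mu S_{ij}$ for all $j\in J$ has $|x|\le2\mu\sqrt{|J|}\le\rho$. It is independent of the other columns, and these satisfy $|\ip x{v_j}|=O(|x|\sqrt{\ell/r})\le\mu$. Take $\bar u_i=u_i+x$.

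Suppose $r\le\ell^{C_1}$. Let $s=n^{-1.01}$, and consider the bipartite graph of pairs with $|\ip{u_i}{v_j}|\le s$. A given tree with $k$ edges appears with probability $\tO(s)^k$. Taking $k=200$, we see that with probability $1-o(1)$ every component has at most $200$ vertices.

A given cycle of length $k\le200$ appears with probability $\tO(s^k)$. To see this, delete one vertex and reveal the remaining path in order. Its last vector is uniform in a band. Since $r\ge3$, the lines through the two end vectors meet at angle at most $\theta$ with probability $\tO(\theta)$, for all $\theta\ge s$. By \eqref{eq:two}, the deleted vertex closes the cycle with probability $\tO(s^2)$. As $ns=n^{-0.01}$, the graph is a forest with probability $1-o(1)$.

Root each tree, and let $\eta_d=4^{d-201}s$. Move each vertex of depth $d\ge1$ by $\eta_d$ times its parent's original vector, multiplied by the sign of the edge between them. On that edge we then have $S_{ij}\ip{\bar u_i}{\bar v_j}\ge\eta_d-\eta_{d-1}-\eta_d\eta_{d-1}\ge\eta_0$. Every nonedge retains margin $s/4$. Both exceed $\mu$ for large $n$.
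\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
Use Lemma~\ref{lem:small} or Lemma~\ref{lem:large} to compute a pair $(\hat U,\hat V)$ that $\epsilon$-locates the planted vectors, where $\epsilon\ge\rho$. Let $\mu$ be the corresponding margin from Lemma~\ref{lem:margin}. Recall that the factorization norm $\gamma_2(E)$ is the minimum of $|X|_\infty|Y|_\infty$ over all factorizations $E=XY^T$, in any dimension. It is given by a semidefinite program. Find $\Gamma,P,Q,E$ with
\begin{gather*}
\|\Gamma-I\|\le1/2,\qquad|P|_\infty,|Q|_\infty\le4\epsilon,\qquad\gamma_2(E)\le10\epsilon^2,\\
S_{ij}Z_{ij}\ge\mu/2\quad\text{for all }i,j,\qquad\text{where }Z=\hat U\Gamma\hat V^T+P\hat V^T+\hat UQ^T+E.
\end{gather*}
To see that this convex program is feasible, write $D_1\bar UG_1=\hat U+X$ and $D_2\bar VG_2=\hat V+Y$, so that $|X|_\infty,|Y|_\infty\le3\epsilon$. The choice
\[
\Gamma=G_1^{-1}G_2^{-T},\qquad P=X\Gamma,\qquad Q=Y\Gamma^T,\qquad E=X\Gamma Y^T
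\]
gives $Z=D_1\bar U\bar V^TD_2$.

Any solution satisfies
\[
Z=(\hat U+P\Gamma^{-1})\,\Gamma\,(\hat V+Q\Gamma^{-T})^T+F,\qquad\text{where }F=E-P\Gamma^{-1}Q^T.
\]
The first term has rank at most $r$, and $\gamma_2(F)=O(\epsilon^2)$. If $\gamma_2(F)\le\mu/4$, we drop $F$. Otherwise we apply a random projection to a factorization of $F$. By the Johnson--Lindenstrauss lemma~\cite[Section 5.3]{Ver}, this whp gives a matrix of rank $O(\ell\epsilon^4/\mu^2)$ that is within $\mu/4$ of $F$ in every entry, and we use it in place of $F$. Either way, we obtain a realization of $S$ of rank at most
\[
r+\big\lfloor O(\ell\epsilon^4/\mu^2)\big\rfloor .
\]
For $r\le\ell^{C_1}$ we have $\epsilon^4/\mu^2=n^{-0.04}$, so the rank is at most $r$. For $r\ge\ell^{C_1}$ the quantity inside the floor is at most $\ell^{C_3}(r^3/n^2+1/r)$, for a constant $C_3$ independent of $C_1$. Take $C_1>C_3$. Since $\lfloor z+1/2\rfloor\le\lfloor2z\rfloor$ for $z\ge0$, the theorem follows with $C=\max(C_0,C_3+1)$.\qed

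\section{The minimum rank of a planted pattern}

\noindent{\bf Proof of Theorem~\ref{thm:minrank}:}
We prove the three assertions separately.

\medskip\noindent{\bf The upper bound.}
Let $k=\lfloor r^3/(n^2\ell^9)\rfloor$. We may assume $k\ge1$, and then $r\ge\ell^5$. Take $(\bar U,\bar V)$ from Lemma~\ref{lem:margin}, and let $\Pi$ be a uniformly random orthogonal projection of rank $k$. Apply concentration of $|\Pi z|^2$ to $z=\bar u_i\pm\bar v_j$. Whp, for all $i,j$,
\[
\ip{\bar u_i}{(I-\Pi)\bar v_j}=(1-k/r)\ip{\bar u_i}{\bar v_j}+O(\ell\sqrt k/r).
\]
The error term is $o(\mu)$, and $k\le r/2$. So $\bar U(I-\Pi)\bar V^T$ realizes $S$ and has rank at most $r-k$.

\medskip\noindent{\bf The case $r\le\ell/(4\log\ell)$.}
With probability $1-O(r^{3/2}/\ell^2)$, each of $v_1,\dots,v_r$ is at distance at least $\ell^{-2}$ from the span of the others. The dual basis vectors then have length at most $\ell^2$. So each of the $2^r$ sign vectors on these columns is attained with margin $\ell^{-3}$ by some unit vector. It is therefore attained on a cap of measure at least $(\ell^{-3}/3)^r\ge n^{-0.8}$. Whp all $2^r$ sign vectors occur among the rows. Thus these $r$ columns are linearly independent in every realization, and $\minrank(S)=r$.

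\medskip\noindent{\bf The lower bound for larger $r$.}
Now $r\to\infty$. We use the counting method of~\cite{AFR} on the first $m=\lfloor n/\ell\rfloor$ columns. Note that $m/r\to\infty$.

The set of $v$ whose hyperplane separates two given unit vectors has measure proportional to the angle between them. These sets form a family of VC dimension $O(r)$. By the $\epsilon$-net theorem~\cite{HW}, with probability $1-o(1)$ every cell cut out by the $m$ hyperplanes has angular diameter at most $\theta=O((r/m)\log(m/r))$. Each cell then has measure at most $\theta^{r-1}$. Given such columns, any particular $n\times m$ sign pattern has probability at most
\[
\theta^{n(r-1)}=\exp\big(-(1-o(1))\,nr\log(m/r)\big).
\]
Fix $\eta\in(0,1)$ and let $r'=\lfloor(1-\eta)r\rfloor$. By Warren's theorem~\cite{Warren}, the number of $n\times m$ sign patterns of minimum rank at most $r'$ is at most
\[
(8em/r')^{(n+m)r'}=\exp\big((1-\eta+o(1))\,nr\log(m/r)\big).
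\]
The product of the last two quantities tends to $0$. Since $\eta$ was arbitrary, $\minrank(S)\ge(1-o(1))r$ with probability $1-o(1)$.\qed

\section{Open problems}

We end with some questions that our results leave open.
\begin{enumerate}
\item Is $\minrank(S)=r$ with high probability for all $r\le n^{2/3}/\polylog n$? If so, our algorithm computes the minimum rank exactly in this whole range. We proved equality only for $r\le\log n/(4\log\log n)$.
\item Can a realization of rank at most $r$ be found in polynomial time when $r\ge n^{2/3}$? What happens when $r$ is a small constant times $n$?
\item Do the results extend to planted distributions without rotation invariance?
\item Is there a polynomial time algorithm for stretching a line arrangement that was chosen by an adversary and then slightly perturbed?
\end{enumerate}

\end{document}
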